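\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\Sys}{\operatorname{Sys}}
\newcommand{\gain}{\operatorname{gain}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Parabolic systems that are not quasi-finite}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear system is quasi-finite, in the sense of Xia, Casadei, Ferrante and Scardovi, if finitely many modes can be split off so that the remaining tail is stable and has arbitrarily small gain. The modes may be chosen in any order, with knowledge of the actuators and the sensor. We show that this freedom does not suffice for every parabolic equation with complete eigenfunctions. The main example is a real advection--diffusion equation on a closed three-manifold, with a drift parameter $v\ne0$ and one fixed sensor. Suppose that it has $m$ independent Gaussian actuators, with covariance an inverse even power of $1-\Delta$, and that $mv^2$ exceeds an absolute constant. Then almost surely it is not quasi-finite, and the tail gain tends to infinity with the index of the last retained observable mode, whichever other modes are retained. Yet the same equation is quasi-finite for a comeager set of actuators. For every $v\neq0$ we also give one smooth actuator for which all tail gains are at least $1/2$. Finally, for a diffusion on the line with linear drift, the controller of Xia et al.\ fails for every selection of modes and all real gains.
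\end{abstract}

\section{Introduction}

\subsection{Background}

A standard way to stabilize a parabolic equation is to build an observer for finitely many modes and to treat the other modes as a perturbation \cite{balas,katz,lhachemi,grune}. Xia, Casadei, Ferrante and Scardovi \cite{xia} isolated the property on which this method rests, and called it quasi-finiteness: the neglected part can be given arbitrarily small input-output gain. They proved that stabilizable, detectable, quasi-finite systems admit finite-dimensional stabilizing controllers. They verified the property when the state space has a basis of finite-dimensional invariant subspaces, and left open how restrictive it is.

The existence of a finite-dimensional controller does not require such a basis. This is classical for bounded input and output operators \cite{schumacher,jacobson}, and Natarajan and Paunonen \cite{natarajan} treat parabolic systems with unbounded ones by Galerkin approximation. These results do not say whether a good model can be obtained just by keeping some modes and discarding the others.

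On the spectral side, complete eigenfunctions of a non-self-adjoint differential operator need not form a basis, and the spectral projections can grow rapidly \cite{agranovich,davies,msv}. The closest work is that of Mityagin, Siegl and Viola \cite{msv}, whose oscillator with drift underlies our main example. Such growth rules out one order of summation that works for all data. Quasi-finiteness asks for much less, because the retained set of modes is arbitrary and may depend on the data. Selection rules of this kind have been studied numerically in flow control \cite{barbagallo}. The freedom is substantial: there are $2^N$ subsets of $N$ modes, and sums with two-valued coefficients can cancel to exponential accuracy \cite{gunturk}. We know of no earlier lower bound, for an advection--diffusion equation, that holds for all selections.

\subsection{Contributions and outline of the paper}

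Section~\ref{s:problem} states the problem. Section~\ref{s:nec} turns a bound on the tail gain into a family of subset-sum constraints on the modal residues. Section~\ref{s:suf} gives two short positive results. With complete root vectors, quasi-finiteness is generic in the sense of Baire. It can also be produced by adding a system whose transfer function is zero.

Section~\ref{s:ex} contains the counterexamples. For an advection--diffusion equation on a closed three-manifold with a fixed sensor, Theorem~\ref{t:explicit} gives an arithmetic obstruction at every $v\ne0$. The main result, Theorem~\ref{t:random}, shows that for $m$ Gaussian actuators and large $mv^2$ the tail gains are almost surely bounded away from zero, and grow at least like $\exp(cN^{1/4})$ in the last retained index $N$. These two theorems concern gains. Theorem~\ref{t:loop} proves closed-loop instability for every selection, for a different equation with unbounded drift. All these plants can be stabilized by other finite-dimensional controllers.

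\subsection{Notations}

Spaces are complex unless stated otherwise. We write $f\lesssim g$ if $f\le cg$ for a constant $c$. The Riesz projection of an isolated eigenvalue $\lambda$ is $\Pi_\lambda$, and simple means algebraically simple. The functions $h_n$ are the orthonormal Hermite functions, so that $-h_n''+\xi^2h_n=(2n+1)h_n$. We use $|h_{2k}(0)|\gtrsim(1+k)^{-1/4}$ and Mehler's formula, which gives
\begin{equation}\label{e:mehler}
\sum_{k\ge0}q^kh_{2k}(0)h_{2k}(\xi)=\frac1{\sqrt{\pi(1-q)}}\exp\Big(-\frac{1+q}{1-q}\,\frac{\xi^2}2\Big),\qquad 0\le q<1.
\end{equation}

\section{Problem statement}\label{s:problem}

As in \cite{xia}, $S=\Sys(A,B,C)$ consists of the classical solutions of $\dot x=Ax+Bu$, $y=Cx$. Here $A$ generates a strongly continuous semigroup on $X$, and $B:U\to X$ and $C:\operatorname{Dom}(A)\to Y$ are bounded. Throughout, $U$ and $Y$ are finite-dimensional. The transfer function is $G(s)=C(s-A)^{-1}B$.

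A \emph{decomposition} is a splitting $X=X_u\oplus X_s$ into closed invariant subspaces such that $\dim X_u<\infty$ and the semigroup decays exponentially on $X_s$. It writes $S$ as a parallel composition $S_u+S_s$ \cite[Lemma 3.7]{xia}. We call $S_s$ the \emph{tail} and denote its transfer function by $G_s$. The system has \emph{finite unstable part} if a decomposition exists.

We write $\gain(S)$ for the IO-$(1,0)$-gain of \cite{xia}. It is the infimum of the $g\ge0$ for which there is $\beta>0$ such that every trajectory with $u\in C^1$ satisfies
\begin{equation}\label{e:gain}
e^{\beta t}|y(t)|\le g\max_{j=0,1}\ \sup_{0\le\tau\le t}e^{\beta\tau}|u^{(j)}(\tau)|+c,\qquad t\ge0,
\end{equation}
where $c$ may depend on the trajectory.

\begin{definition}[{\cite[Definition 4.12]{xia}}]
$S$ is \emph{quasi-finite} if it has decompositions with arbitrarily small $\gain(S_s)$.
\end{definition}

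\begin{problem}\label{p:main}
Let $A$ be a real second-order elliptic generator with smooth coefficients on a compact manifold, whose eigenfunctions span a dense subspace. Is $\Sys(A,B,C)$ always quasi-finite? Given $C$, is it at least quasi-finite for almost every $B$?
\end{problem}

Both answers are negative.

\section{Necessary conditions and preliminary analysis}\label{s:nec}

We first describe the possible tails.

\begin{lemma}\label{l:tails}
\textup{(a)} An exponentially stable system satisfies $\|G(s)\|\le\gain(S)\max(1,|s|)$ for $\Re s>0$.

\textup{(b)} Let $A$ have compact resolvent, and let every eigenvalue with $C\Pi_\lambda\ne0$ be simple. For each decomposition there is a finite set $F$ of such eigenvalues, containing those with $\Re\lambda\ge0$, for which
\[
G_s(s)=G(s)-\sum_{\lambda\in F}\frac{C\Pi_\lambda B}{s-\lambda}.
\]
\end{lemma}

\begin{proof}
(a) Apply \eqref{e:gain} to $u=e^{st}u_0$, $x=(s-A)^{-1}Bu$, and let $t\to\infty$.

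(b) The projection $P$ onto $X_u$ along $X_s$ commutes with the semigroup, hence with every $\Pi_\lambda$. Its range is spanned by root vectors, so $P=\sum_\lambda\Pi_\lambda P$ is a finite sum. Terms with $C\Pi_\lambda=0$ do not contribute to $C(s-A)^{-1}PB$. If $\lambda$ is simple, then $\Pi_\lambda P$ is $0$ or $\Pi_\lambda$. It is $\Pi_\lambda$ when $\Re\lambda\ge0$, because the tail is stable.
\end{proof}

A bound in the right half-plane constrains local sums of residues. To express this we use the entire function
\[
\mathcal F(w)=\int_{-1}^1(1-|\tau|)e^{i\tau w}\,d\tau=\frac{2(1-\cos w)}{w^2}.
\]
It satisfies $\mathcal F(0)=1$, $\mathcal F(\bar w)=\overline{\mathcal F(w)}$ and
\begin{equation}\label{e:fejer}
|\mathcal F(w)|\le e^{|\Im w|}\min(1,4|w|^{-2}).
\end{equation}

\begin{lemma}\label{l:mellin}
Let $H(s)=\sum_\lambda\rho_\lambda/(s-\lambda)$ be a finite scalar sum with all $\Re\lambda<0$, and put $z_\lambda=2-\lambda$. If $|H(s)|\le g(1+|s|)$ for $\Re s>0$, then for all $T,\zeta>0$,
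\[
\Big|\sum_\lambda\rho_\lambda z_\lambda^{-3}\,\mathcal F\big(T\log(z_\lambda/\zeta)\big)\Big|\lesssim g\,e^{\pi T},
\]
with an absolute constant.
\end{lemma}

\begin{proof}
Cauchy's estimate gives $|H'''(2+s)|\lesssim g(2+s)^{-2}$ for $s\ge0$. By the beta integral, for real $\tau$,
\[
-\int_0^\infty H'''(2+s)s^{i\tau}\,ds=\Gamma(1+i\tau)\Gamma(3-i\tau)\sum_\lambda\rho_\lambda z_\lambda^{i\tau-3}.
\]
The product of gamma functions has modulus at least $\pi\tau/\sinh\pi\tau\ge e^{-\pi|\tau|}$. Hence $|\sum\rho_\lambda z_\lambda^{iT\tau-3}|\lesssim ge^{\pi T}$ for $|\tau|\le1$. Multiply by $(1-|\tau|)\zeta^{-iT\tau}$ and integrate.
\end{proof}

\section{Sufficient conditions}\label{s:suf}

The first result shows that large spectral projections do not by themselves prevent quasi-finiteness. Its use of approximation by root vectors is in the spirit of \cite{schumacher}.

\begin{proposition}\label{p:baire}
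Let $A$ have finite unstable part, compact resolvent and complete root vectors. For every $C$, the system $\Sys(A,B,C)$ is quasi-finite for a comeager set of $B\in\mathcal L(U,X)$. If $A$ is real, the same holds among real $B$.
\end{proposition}

\begin{proof}
Let $P$ range over the Riesz projections of finite sets of eigenvalues that contain the unstable ones. By \cite[Lemma 4.8]{xia}, the corresponding tail has gain at most $c_P\|(I-P)B\|$, with $c_P$ independent of $B$. For each $n\ge1$, the set
\[
\bigcup_P\{B:\ c_P\|(I-P)B\|<1/n\}
\]
is open. It is dense because it contains every $B$ whose columns are finite sums of root vectors. Intersect these sets over $n$. In the real case, the real parts of such sums are again such sums.
\end{proof}

The second result shows that multiple eigenvalues allow modes to be reweighted, and not merely kept or discarded. In particular, quasi-finiteness cannot be read off from the transfer function.

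\begin{proposition}\label{p:null}
There is an exponentially stable system $Z$ with zero transfer function, depending only on $U$ and $Y$, such that $S+Z$ is quasi-finite for every $S$ with finite unstable part.
\end{proposition}

\begin{proof}
On $\ell^2(\ZZ_{\ge2};U\times Y)$, define $Z$ by
\[
\dot x_n=-nx_n+u/n,\qquad \dot w_n=-nw_n,\qquad y=\sum_nw_n/n.
\]
For any $T_n\in\mathcal L(U,Y)$, the map $(x_n,w_n)\mapsto(x_n,n^2T_nx_n)$ is a projection of the $n$th eigenspace. So every finite sum $-\sum T_n/(s+n)$ is the transfer function of a tail of $Z$.

Fix a tail $\Sys(A_s,B_s,C_s)$ of $S$ and put $k_0(t)=C_sA_s^{-1}e^{A_st}B_s$. With hats denoting Laplace transforms,
\[
G_s=s\hat k_0-k_0(0)=(s+1)\hat k,\qquad k=k_0-e^{-t}*k_0-e^{-t}k_0(0).
\]
For small $\beta>0$ we have $k\in L^1(e^{\beta t}dt)$. Thus $S+Z$ has tails with transfer function $(s+1)\hat k_1$, where
\[
k_1=k-\sum_nT_n\,\frac{e^{-t}-e^{-nt}}{n-1}.
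\]
Such a tail has gain at most $2\|k_1\|_{L^1(e^{\beta t}dt)}$. Indeed, subtract from a given trajectory the one with the same initial state and input $u(0)e^{-t}$, whose output is $O(e^{-\beta t})$. The difference has output $k_1*(u+\dot u)$.

Finally, $e^{-nt}\to0$ in $L^1(e^{\beta t}dt)$. So the closed span of the functions $e^{-t}-e^{-nt}$ contains every $e^{-nt}$, $n\ge1$, and by the Weierstrass theorem it is the whole space. Hence $k_1$ can be made arbitrarily small.
\end{proof}

\begin{remark}\label{r:stab}
If $S$ is also stabilizable and detectable, then so is $S+Z$, and \cite[Theorem 4.13]{xia} gives a finite-dimensional controller for $S+Z$. Starting $Z$ at rest shows that this controller stabilizes $S$. Thus the plants below admit finite-dimensional controllers, as also follows from \cite[Theorem 4.4]{natarajan}.
\end{remark}

\section{Examples}\label{s:ex}

\subsection{Advection--diffusion equation}

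Let $M$ be the Heisenberg manifold, the quotient of $\RR^3$ by the group generated by
\[
\xi\mapsto(\xi_1+1,\xi_2,\xi_3+\xi_2),\quad \xi\mapsto(\xi_1,\xi_2+2\pi,\xi_3),\quad \xi\mapsto(\xi_1,\xi_2,\xi_3+2\pi).
\]
Give it Lebesgue measure, normalized to mass one. The fields $D_1=\partial_1$, $D_2=\partial_2+\xi_1\partial_3$, $D_3=\partial_3$ descend to $M$ and are divergence free. The Laplacian of the metric in which they are orthonormal is $\Delta=D_1^2+D_2^2+D_3^2$. For real $v\ne0$ and real actuators $b_1,\dots,b_m\in L^2(M)$, consider
\begin{equation}\label{e:pde}
\begin{aligned}
\partial_tx&=\Delta x-2vD_1x+D_3x+\tfrac12x+\sum_{i=1}^mb_iu_i,\\
y&=\int_Mx+\frac1{2\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}x(t,0,\xi_2,\xi_3)\cos\xi_3\,d\xi_2\,d\xi_3 .
\end{aligned}
\end{equation}
The generator $A$, with domain $H^2(M)$, is sectorial and has compact resolvent. By the trace theorem, $C$ is bounded on $H^1(M)$.

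We compute the spectrum with the Weil--Brezin transform \cite{folland}. Let $X_\ell$ be the invariant subspace of functions $e^{i\ell\xi_3}\sum_j\varphi_j(\xi_1)e^{ij\xi_2}$. On $X_0$ the eigenfunctions are $e^{i(2\pi j_1\xi_1+j_2\xi_2)}$, with eigenvalues
\[
\tfrac12-4\pi^2j_1^2-j_2^2-4\pi ivj_1 .
\]
For $\ell\ne0$ we have $\varphi_{j+\ell}(\xi_1)=\varphi_j(\xi_1+1)$. So $X_\ell$ is a sum of $|\ell|$ copies of $L^2(\RR)$, on which $A$ acts as
\[
(\partial-v)^2-(j+\ell\xi_1)^2-v^2-\ell^2+\tfrac12+i\ell .
\]
By \cite[Lemma 2.5]{msv}, after translation and scaling, each copy has complete eigenfunctions and the simple eigenvalues $\frac12-v^2-\ell^2-|\ell|(2n+1)+i\ell$, $n\ge0$. In particular, the map
\[
\Theta\varphi=e^{i\xi_3}\sum_{j\in\ZZ}\varphi(\xi_1+j)e^{ij\xi_2}
\]
is unitary from $L^2(\RR)$ onto $X_1$, and $C\Theta\varphi=\varphi(0)$. In this representation the Riesz projections are $\varphi\mapsto\langle\varphi,e^{-v\xi}h_n\rangle e^{v\xi}h_n$, with norms $e^{O(\sqrt n)}$ \cite[Theorem 2.6]{msv}.

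The eigenvalues on $X_{\pm1}$ are simple eigenvalues of $A$. Indeed, a coincidence with an eigenvalue on $X_0$ would give $4\pi vj_1=\pm1$ and $4\pi^2j_1^2-v^2\in\ZZ$, contradicting the transcendence of $\pi$. The eigenvalues with $C\Pi_\lambda\ne0$ are therefore all simple. They are $\frac12$, $\lambda_k$ and $\bar\lambda_k$, where
\[
\lambda_k=-4k-v^2-\tfrac32+i,\qquad k\ge0 .
\]
If a real actuator $b$ has component $\Theta\varphi$ in $X_1$, its residue at $\lambda_k$ is
\begin{equation}\label{e:res}
\rho_k(b)=h_{2k}(0)\int_\RR\varphi(\xi)e^{-v\xi}h_{2k}(\xi)\,d\xi,
\end{equation}
and its residue at $\bar\lambda_k$ is the complex conjugate. We will twice use the following consequence of parity:
\begin{equation}\label{e:cosh}
\varphi=\frac{\Phi}{\cosh v\xi}\ \text{ with $\Phi$ even}\quad\Longrightarrow\quad\rho_k=h_{2k}(0)\int_\RR\Phi\,h_{2k}.
\end{equation}

The only unstable eigenvalue is $\frac12$. By \cite[Proposition 3.8]{xia}, system \eqref{e:pde} is detectable, and it is stabilizable if some $b_i$ has nonzero mean. By Proposition~\ref{p:baire}, it is quasi-finite for a comeager set of actuators.

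\subsection{An explicit actuator}

\begin{theorem}\label{t:explicit}
Let $m=1$ and $v\ne0$. There is a real $b\in C^\infty(M)$ of mean one such that every tail of \eqref{e:pde} has gain at least $\frac12$.
\end{theorem}

The idea is that $1-2+3-\cdots$ has Abel sum $\frac14$, although each of its finite subsums is an integer.

\begin{proof}
Put $\Phi(\xi)=\frac14\int_\RR|\xi-t|e^{-t^2/2}dt$. Then $\varphi=\Phi/\cosh v\xi$ is a Schwartz function, so $\Theta\varphi$ is smooth.

The right side of \eqref{e:mehler} is $\sqrt{2/(1+q)}$ times the centered Gaussian density of variance $\sigma^2=(1-q)/(1+q)$. The integral of $\Phi$ against this density is $\frac12\sqrt{1+\sigma^2}=\frac12\sqrt{2/(1+q)}$. By \eqref{e:cosh}, the residues of $\Theta\varphi$ satisfy $\sum\rho_kq^k=1/(1+q)$, so $\rho_k=(-1)^k$. The eigenfunction expansion of the semigroup on $X_1$ converges for $t>0$, and hence
\[
Ce^{At}\Theta\varphi=\frac{e^{\lambda_0t}}{1+e^{-4t}} .
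\]
Let $x_*=\big(1+\frac14(\lambda_0-A)\big)\Theta\varphi$. Then $C\Pi_{\lambda_k}x_*=(-1)^k(k+1)$. The last display and its derivative at $t=0$ give $Cx_*=\frac14$.

Take $b=1+2\Re\,(1-A)x_*$. At $s=1$, the transfer function of the stable part equals $2\Re Cx_*=\frac12$. The modal terms at $\lambda_k$ and $\bar\lambda_k$ both equal $(-1)^k(k+1)$ there. By Lemma~\ref{l:tails}, every tail has $G_s(1)\in\frac12+\ZZ$, and so has gain at least $\frac12$.
\end{proof}

\subsection{Random actuators}

Let $(e_n)$ be a real orthonormal eigenbasis of $\Delta$, and fix an integer $p\ge1$. A \emph{Gaussian actuator} is
\begin{equation}\label{e:gauss}
b=b^0+\sum_n\chi_n(1-\Delta)^{-p}e_n,
\end{equation}
where $b^0\in L^2(M)$ is any fixed real function and the $\chi_n$ are independent standard normal variables. The series lies almost surely in $H^s(M)$ for $s<2p-\frac32$.

By Lemma~\ref{l:tails}, a decomposition determines a finitely supported \emph{selection} $f=(f_+,f_-):\ZZ_{\ge0}\to\{0,1\}^2$, which records whether $\lambda_k$ and $\bar\lambda_k$ are retained. Its \emph{height} is the largest $k$ with $f(k)\ne0$, or $0$ if $f=0$.

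\begin{theorem}\label{t:random}
There is an absolute constant $c_0$ with the following property. Let $b_1,\dots,b_m$ be independent Gaussian actuators, and let $mv^2\ge c_0$. Then almost surely \eqref{e:pde} is stabilizable and detectable but not quasi-finite. Moreover, almost surely there is $N_0$ such that every decomposition of height $N\ge N_0$ satisfies
\[
\gain(S_s)\ge\exp(cN^{1/4}),
\]
where $c>0$ depends only on $v$.
\end{theorem}

The proof is a union bound over selections, as in lower bounds for number partitioning \cite{kklo}. The residues, however, are strongly correlated, and a single selection need not have probability as small as $2^{-N}$. We therefore divide the indices near $k$ into cells of length about $\sqrt k/|v|$. A cell on which $f$ is not constant multiplies the number of selections by $e^{O(\sqrt k/|v|)}$. We show that it also divides the probability of success by $e^{c\,m|v|\sqrt k}$.

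Two lemmas prepare this. The first constructs a filter that detects a jump and nearly annihilates slowly varying analytic functions. It uses the classical cutoff by repeated averaging \cite[Chapter 1]{hormander}. Here $\mathbf 1_a$ denotes the unit mass at $a\in\ZZ$.

\begin{lemma}\label{l:filter}
There is an absolute integer $\Lambda$ such that for every integer $r\ge1$, with $L=\Lambda r$, there is a real sequence $\kappa$ supported in $\ZZ\cap[-L,L]$ with
\[
\|\kappa-(\mathbf 1_1-\mathbf 1_0)\|_{\ell^1}\le\tfrac1{60},\qquad
\Big|\sum_t\kappa(t)u(t)\Big|\lesssim2^{-r}\max_{t\in\CC,\ |t|\le3L}|u(t)|
\]
for every entire function $u$. The implied constant is absolute.
\end{lemma}

\begin{proof}
Fix a real even Schwartz function $w$ whose Fourier transform $\int we^{-i\tau x}dx$ equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. Put
\[
w_r(x)=w(x)\Big(\frac{\sin(x/r)}{x/r}\Big)^r .
\]
The second factor is the characteristic function of a probability measure on $[-1,1]$. So the transform of $w_r$ equals $1$ on $[-1,1]$ and vanishes outside $[-4,4]$, and $\|w_r'\|_1\le\|w'\|_1+\|w\|_1$.

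Fix $\vartheta\in(0,1)$ with $\vartheta(\|w'\|_1+\|w\|_1)\le\frac1{60}$, and let $\eta(t)=\vartheta w_r(\vartheta t)$. Poisson summation gives $\sum_t\eta(t)P(t)=P(0)$ for every polynomial $P$. Hence
\[
\kappa_\infty=\mathbf 1_1-\mathbf 1_0-\eta(\cdot-1)+\eta
\]
annihilates polynomials. Choose $\Lambda\ge4/\vartheta$ and let $\kappa$ be the restriction of $\kappa_\infty$ to $[-L,L]$. The first claim follows from $\sum_t|\eta(t)-\eta(t-1)|\le\|\eta'\|_1\le\frac1{60}$.

For $|t|>L$, the sine factors in $\eta(t)$ and $\eta(t-1)$ are at most $(L/(2|t|))^r$ in modulus. Therefore
\[
\sum_{|t|>L}|\kappa_\infty(t)|(|t|/L)^r\lesssim2^{-r}.
\]
Let $|u|\le1$ on $|t|\le3L$, and let $P$ be its Taylor polynomial of degree $r$. Then $|u-P|\le3^{-r}$ for $|t|\le L$, and $|P(t)|\le2(|t|/L)^r$ for $|t|>L$. The second claim follows from
\[
\sum_t\kappa u=\sum_t\kappa(u-P)-\sum_{|t|>L}\kappa_\infty P.\qedhere
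\]
\end{proof}

Put $z_k=2-\lambda_k$ and $\sigma_k(b)=\rho_k(b)z_k^{-3}$. The next lemma says that a very small actuator can have this filter as its sequence of normalized residues. This is where the drift is used.

\begin{lemma}\label{l:cheap}
There is an absolute $\delta>0$ with the following property. Let $k$ be large in terms of $v$ and $p$, and let $\kappa$ be the filter with $r=\lfloor k^{2/3}\rfloor$. For each $\omega\in\CC$ with $|\omega|=1$ there is a real $b\in C^\infty(M)$ with
\[
\sigma_j(b)=\omega\kappa(j-k)\quad(j\ge0),\qquad\|(1-\Delta)^pb\|\le e^{-\delta|v|\sqrt k}.
\]
\end{lemma}

\begin{proof}
For $t\in\CC$, let $u_t$ solve
\[
u''+(4k+1-\xi^2+4t)u=0,\qquad u(0)=1,\quad u'(0)=0 .
\]
It is even in $\xi$ and entire in $t$. For integers $t\ge-k$ it equals $h_{2(k+t)}/h_{2(k+t)}(0)$.

On $0\le\xi\le\sqrt k$, put $E=4k+1-\xi^2\ge3k$ and $W=|u_t|^2+|u_t'|^2/E$. Then $W'\le(4|t|E^{-1/2}+2\xi/E)W$, which gives
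\begin{equation}\label{e:gronwall}
|u_t(\xi)|\le2\exp\big(2|t||\xi|/\sqrt k\big),\qquad|\xi|\le\sqrt k .
\end{equation}
Define
\[
\Phi=\sum_t\kappa(t)z_{k+t}^3u_t,\qquad\varphi=\frac\Phi{\cosh v\xi},\qquad b=2\Re\Theta(\omega\varphi).
\]
By \eqref{e:cosh}, $b$ has the required residues.

Let $\delta_0=1/(12\Lambda)$. For $|\xi|\le\delta_0\sqrt k$, apply Lemma~\ref{l:filter} to $t\mapsto(z_k+4t)^3u_t(\xi)$. With \eqref{e:gronwall}, this gives
\[
|\Phi(\xi)|\lesssim k^32^{-r}e^{r/2}\le k^3e^{-r/6}.
\]
For the remaining $\xi$ we use $\cosh v\xi\ge\frac12e^{\delta_0|v|\sqrt k}$ and $\|\Phi\|\lesssim k^4$. Since $r/\sqrt k\to\infty$, we get $\|\varphi\|\lesssim k^4e^{-\delta_0|v|\sqrt k}$.

On $X_1$, the operator $1-\Delta$ acts as $\mathcal H=2-\partial^2+\xi^2$. The norm $\|\mathcal H^{2p}\varphi\|$ is bounded by a power of $k$, because $\Phi$ involves only Hermite functions of index at most $4k$ and every derivative of $1/\cosh v\xi$ is bounded. The inequality $\|\mathcal H^p\varphi\|^2\le\|\varphi\|\,\|\mathcal H^{2p}\varphi\|$ proves the claim with $\delta=\delta_0/3$.
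\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:random}]
Put $\alpha=\delta|v|/100$ and $N_1=10\alpha\sqrt N$. Below, $N$ is large in terms of $v$ and $p$, and $D\ge1$ is an absolute constant fixed in Step 2. For a selection $f$ of height $N$, set
\[
H_f(s;b)=\sum_k\Big(\frac{f_+(k)\rho_k(b)}{s-\lambda_k}+\frac{f_-(k)\overline{\rho_k(b)}}{s-\bar\lambda_k}\Big).
\]
Let $\mathcal E_f$ be the event that
\[
|H_f(s;b_i)|\le2e^{\alpha\sqrt{N_1}}(1+|s|)\qquad\text{for }\Re s>0,\ i=1,\dots,m .
\]
We show that the probabilities of these events are summable over $f$.

\emph{Step 1: cells and jumps.}
Call $k\ge N_1$ a jump if $f(k)\ne f(k+1)$. In particular, $N$ is a jump. Define the cells
\[
I_q=\{k:\ Dq\le\alpha\sqrt k<D(q+1)\}.
\]
Let $Q$ be the set of $q$ for which $I_q$ contains a jump, and put $w(Q)=\sum_{q\in Q}q$.

One parity class of $Q$ carries at least half of this sum. Choose one jump in each cell of that class, and call these $k_1>\dots>k_J$. The numbers $t_j=\alpha\sqrt{k_j}$ satisfy
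\begin{equation}\label{e:nodes}
t_j\ge D,\qquad|t_i-t_j|\ge D\ \ (i\ne j),\qquad\sum_jt_j\ge\tfrac12Dw(Q).
\end{equation}
At $k_j$, at least one of $f_++f_-$ and $f_+-f_-$ jumps. So we can choose $\omega_j\in\{1,i\}$ such that $f_j=\omega_jf_++\bar\omega_jf_-$ satisfies $|f_j|\le2$ and $|f_j(k_j+1)-f_j(k_j)|\ge1$.

\emph{Step 2: test functionals.}
Define
\[
\psi_j(k)=\mathcal F\big(t_j\log(z_k/|z_{k_j}|)\big),\qquad R_j(b)=\Re\sum_k\sigma_k(b)\psi_j(k)f_j(k).
\]
Then $R_j(b)$ is the real part of $\omega_j$ times the sum in Lemma~\ref{l:mellin}, taken for $H_f$ with $T=t_j$ and $\zeta=|z_{k_j}|$. Since $\alpha\sqrt{N_1}\le t_j$ and $\pi+1<5$, on $\mathcal E_f$ we have
\begin{equation}\label{e:box}
|R_j(b_i)|\le e^{5t_j}\qquad\text{for all }i,j .
\end{equation}

Let $k\ge N_1/2$ and $t=\alpha\sqrt k$. The argument of $\mathcal F$ in $\psi_j(k)$ has imaginary part of modulus at most $\alpha\sqrt N/(4k)\le\frac1{20}$. Since $d\log|z_k|/d\log k\to1$, its real part has modulus at least
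\[
t_j|\log(t/t_j)|\ge\tfrac12\min(|t-t_j|,t_j).
\]
By \eqref{e:fejer},
\[
|\psi_j(k)|\le2\min\big(1,\ 16(t-t_j)^{-2}+16t_j^{-2}\big).
\]
By \eqref{e:nodes}, the sum of these bounds over all $j$, except one with $t_j$ nearest to $t$, is $O(D^{-2})$. Fix $D$ so that this sum is at most $\frac1{20}$. Also $\psi_i(k)\to1$ uniformly for $k\in\{k_i,k_i+1\}$ as $N\to\infty$. Thus
\begin{equation}\label{e:bumps}
\begin{gathered}
\sum_j|\psi_j(k)|\le3\qquad(k\ge N_1/2),\\
|\psi_i(k)-1|+\sum_{j\ne i}|\psi_j(k)|\le\tfrac1{10}\qquad(k=k_i,\ k_i+1).
\end{gathered}
\end{equation}

\emph{Step 3: the probability of one selection.}
Let $a\in\RR^J$ be supported in $\{1,\dots,n\}$, and let $i\le n$ maximize $|a_i|$. Put $x=\sum_ja_j\psi_jf_j$ and
\[
R(b)=\sum_ja_jR_j(b)=\Re\sum_k\sigma_k(b)x(k).
\]
By \eqref{e:bumps}, $|x(k)|\le6|a_i|$ for $k\ge N_1/2$, and $|x(k_i+1)-x(k_i)|\ge\frac35|a_i|$. The filter of Lemma~\ref{l:cheap} centered at $k_i$ involves only indices $k\ge N_1/2$. Hence
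\[
\Big|\sum_t\kappa(t)x(k_i+t)\Big|\ge\tfrac35|a_i|-\tfrac6{60}|a_i|=\tfrac12|a_i| .
\]
Under the law \eqref{e:gauss}, the standard deviation of $R$ is the supremum of $|R(b)|/\|(1-\Delta)^pb\|$ over nonzero real smooth $b$. By Lemma~\ref{l:cheap} with a suitable $\omega$, it is at least
\[
\tfrac12|a_i|e^{100t_i}\ge\frac{\|a\|_2}{2\sqrt J}\,e^{100t_n}\ge\|a\|_2\,e^{99t_n}.
\]
The last step uses $J\le N$ and $t_n\ge\alpha\sqrt{N_1}$.

By the max--min principle, the $n$th largest eigenvalue of the covariance matrix of $(R_1,\dots,R_J)$ is at least $e^{198t_n}$. Whatever its mean, this Gaussian vector therefore has density at most $(2\pi)^{-J/2}\exp(-99\sum t_j)$. By \eqref{e:box}, independence of the actuators and \eqref{e:nodes},
\begin{equation}\label{e:prob}
\mathbb P(\mathcal E_f)\le\exp\Big(-94m\sum_jt_j\Big)\le e^{-47mDw(Q)} .
\end{equation}

\emph{Step 4: counting selections.}
Fix $N$ and $Q$, and let $q_N\in Q$ be the index of the cell containing $N$. We have $f(k)=f(k+1)$ unless $k<N_1$ or $k\in\bigcup_{q\in Q}I_q$. For large $N$,
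\[
N_1+1\le11Dq_N\le11Dw(Q),\qquad|I_q|\le3qD^2/\alpha^2\quad(q\in Q).
\]
So the number of selections with this $N$ and $Q$ is at most
\[
4^{N_1+1+\sum_{q\in Q}|I_q|}\le\exp\big((16D+5D^2/\alpha^2)\,w(Q)\big).
\]
Take $c_0=10^4D/\delta^2$. Then $m\alpha^2\ge D$, and this number is at most $e^{21mDw(Q)}$. With \eqref{e:prob},
\[
\sum_{f\text{ of height }N}\mathbb P(\mathcal E_f)\le\sum_{Q\ni q_N}e^{-w(Q)}\le e^{-q_N}\prod_{q\ge0}(1+e^{-q})\lesssim e^{-\alpha\sqrt N/D}.
\]
This is summable in $N$. By the Borel--Cantelli lemma, almost surely no $\mathcal E_f$ of large height occurs.

\emph{Step 5: conclusion.}
Let $G_0$ be the transfer function with only the eigenvalue $\frac12$ removed. It is $O(1+|s|)$ on $\Re s>0$. By Lemma~\ref{l:tails}(b), the entries of $G_0-G_s$ are the functions $H_f(s;b_i)$. So by Lemma~\ref{l:tails}(a), for large $N$ the inequality $\gain(S_s)\le e^{\alpha\sqrt{N_1}}$ implies $\mathcal E_f$. This proves the lower bound, with $c=\alpha\sqrt{10\alpha}$.

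The selections of height less than $N_0$ give finitely many functions $G_s$. Almost surely $\rho_k(b_1)\ne0$ for every $k$, so each of these meromorphic functions has a pole and is not identically zero. By Lemma~\ref{l:tails}(a), the gains of all tails are bounded away from zero. Finally, $b_1$ has nonzero mean almost surely, which gives stabilizability.
\end{proof}

\begin{remark}
The examples can be moved to a smooth bounded Euclidean domain, at the price of variable coefficients. The manifold $M$ is parallelizable, so an embedding in $\RR^6\subset\RR^9$ has a tubular neighborhood diffeomorphic to the product of $M$ and a ball. Add to $A$ a large multiple of the Neumann Laplacian of the ball, avoiding the countably many multiples that create a coincidence with some $\lambda_k$ or $\bar\lambda_k$. Take the actuators constant along the ball and average the sensor over it. The set of functions $G_s$ is unchanged, and so are the lower bounds.
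\end{remark}

\subsection{Closed-loop failure for a linear drift}

When the residues grow geometrically, the last retained mode can dominate all the others. This gives a stronger conclusion by a simpler argument. On $L^2(\RR)$, consider
\begin{equation}\label{e:line}
\partial_tx=\big(\partial_\xi+\tfrac{19}{20}\xi\big)^2x-\xi^2x+2x+bu,\qquad y=x(t,0),
\end{equation}
with $b=e^{-\xi^2/40}/\sqrt{20}+(\varepsilon-1)e^{-39\xi^2/40}$.

\begin{theorem}\label{t:loop}
For small $\varepsilon>0$, system \eqref{e:line} is stabilizable and detectable. However, the controller in the proof of \cite[Theorem 4.13]{xia} does not stabilize it, for any decomposition and any real feedback and observer gains allowed in that construction.
\end{theorem}

\begin{proof}
The generator is defined by a sectorial form on $\{x\in H^1:\xi x\in L^2\}$ and has compact resolvent. The generator and its adjoint have the complete systems of eigenfunctions $e^{\mp19\xi^2/40}h_n$. So the spectrum consists of the simple eigenvalues $1-2n$. By Mehler's formula, the Riesz projections grow at most geometrically. Using \eqref{e:mehler} for large $t$, and then analyticity in $t$, we find
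\[
Ce^{At}b=e^t\big((1+19e^{-4t})^{-1/2}-1+\varepsilon\big).
\]
The unstable mode has residue $\varepsilon$, which gives the first claim.

Every tail has the form $G_s=G_0-\sum_{k\in F}g_k$ with $F\subset\ZZ_{\ge1}$ finite, where
\[
G_0(s)=\int_0^\infty e^{(1-s)t}\big((1+19e^{-4t})^{-1/2}-1\big)dt,\qquad g_k(s)=\binom{-1/2}k\frac{19^k}{s+4k-1}.
\]
On $[0,2]$ we have $g_1<G_0<0$ and $|g_{k+1}/g_k|\ge19\cdot\frac34\cdot\frac37>3$. If $N=\max F\ge2$, then
\[
|G_s|\ge|g_N|-\sum_{1\le k<N}|g_k|\ge|g_1|.
\]
Otherwise $G_s$ is $G_0$ or $G_0-g_1$. Thus $|G_s|\ge c_1>0$ on $[0,2]$, with $c_1$ independent of $F$ and $\varepsilon$. Take $\varepsilon<c_1/4$.

Write the unstable mode as $\dot x=x+\varepsilon u$, with output $x$. The construction chooses $K,L$ with $\mu=-1-\varepsilon K>0$ and $\nu=-1-L>0$. As shown in \cite{xia}, the closed loop is the interconnection of the tail with a stable finite-dimensional system. The transfer function of that system does not depend on the retained stable modes, and equals
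\[
R(s)=-\frac{(1+\mu)(1+\nu)(s-1)}{\varepsilon(s+\mu)(s+\nu)} .
\]
Here $R(0)\ge1/\varepsilon$, $R(1)=0$ and $R(2)\le-1/(4\varepsilon)$. Since $G_s$ has constant sign on $[0,2]$, the product $RG_s$ exceeds $1$ at one endpoint and vanishes at $1$. So $R(s_0)G_s(s_0)=1$ for some $s_0\in(0,2)$, and the closed loop has a nonzero solution proportional to $e^{s_0t}$.
\end{proof}

\section{Conclusion}

Both questions in Problem~\ref{p:main} have negative answers, so quasi-finiteness is strictly stronger than stabilizability by a finite-dimensional controller, even for real advection--diffusion on a compact manifold. For \eqref{e:pde} with large $mv^2$, it holds for a comeager set of actuators and fails for almost every Gaussian one.

The sensor in \eqref{e:pde} was chosen to see only simple eigenvalues, and we make no claim for other sensors. Two questions remain open. We do not know whether \eqref{e:pde} is almost surely quasi-finite when $mv^2$ is small, where our union bound gives no information. We also do not know whether the closed-loop failure of Theorem~\ref{t:loop} can occur with smooth coefficients on a compact manifold.

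\end{document}
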